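# A Short Contraction Proof for the Super-Spacey Random Surfer Equation with $\alpha<1/m$

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The super-spacey random surfer is a variant of PageRank for sparse non-negative tensors, and it underlies the tensor co-clustering method of Wu, Benson, and Gleich. For a tensor with $m\ge2$ modes and a damping parameter $\alpha<1/(2m-1)$, they showed that exactly one probability vector solves the surfer's stationary equation and that a fixed point iteration converges to it. We give a simpler proof. We write the iteration as a polynomial map with non-negative coefficients, so that a single differentiation gives the exact 1-norm of its Jacobian. The argument treats all $m$ at once and needs only calculus and Banach's fixed point theorem. It covers the larger range $\alpha<1/m$, with error factor $\alpha m$ per step from any starting probability vector. Uniqueness and convergence also hold at $\alpha=1/m$. For $1/m<\alpha<1$, uniqueness fails on a symmetric two-state example whose teleportation vector has a zero entry.

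## 1. INTRODUCTION

Stationary distributions of random walks are a basic tool for ranking and clustering. When the data describe interactions among three or more entities, a tensor replaces the transition matrix, and models such as multilinear PageRank [6] and the spacey random walk [2] lead to polynomial equations. These equations can have several solutions, so it matters when the solution is unique and when it can be computed by iteration.

Tensors from applications are sparse, which leaves many transitions undefined. Wu, Benson, and Gleich [9] introduced the *super-spacey random surfer* to handle this: at an undefined transition, the surfer jumps to a state from its own history. Their main theorem [9, Theorem 3.1] gives uniqueness of the stationary vector and convergence of a fixed point iteration when $\alpha<1/(2m-1)$.

Their proof, the only one we know of, has several parts. It unfolds the tensor, splits a difference of iterates into three terms, and bounds two of them with a Kronecker product inequality imported from [6]. Existence comes from Brouwer's theorem. The estimates are written out for three modes, and the general case is asserted by analogy.

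Here we replace those estimates with one identity. The weight of the undefined transitions appears in [9] as one minus the weight of the defined ones. If we instead add it up directly, every coefficient of the iteration becomes non-negative. The norm of the Jacobian is then a column sum, and a column sum is a derivative of the total mass. The paper makes two contributions.

- We prove the theorem of [9] for every $m\ge 2$ and every $\alpha<1/m$ (Section 3, Theorem 3.1). The whole proof is Appendix A, and it uses no lemma about tensors.
- We show that $\alpha\le1/m$ is exactly the range in which uniqueness holds for all non-negative tensors and all teleportation vectors (Section 4, Theorem 4.1). The first contribution does not depend on this one.

## 2. FIRST-ORDER CONTRACTION

We begin with the argument for ordinary PageRank, since Section 3 follows the same pattern.

### 2.1 Preliminaries and Notation

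Let $\mathbf e\in\mathbb R^n$ be the vector of all ones, and let
$$\Delta=\{\mathbf x\in\mathbb R^n:\mathbf x\ge0,\ \mathbf e^T\mathbf x=1\}$$
be the set of probability vectors. Inequalities are entrywise. The matrix norm induced by the vector 1-norm is $\|\mathbf A\|_1=\max_j\sum_i|A_{ij}|$, which for a non-negative matrix is its largest column sum.

We use Banach's fixed point theorem [1] in the following form. Suppose that $f:\Delta\to\Delta$ satisfies $\|f(\mathbf x)-f(\mathbf y)\|_1\le c\|\mathbf x-\mathbf y\|_1$ for all $\mathbf x,\mathbf y\in\Delta$, with $c<1$. Then $f$ has exactly one fixed point $\mathbf x^*$, and the iterates $\mathbf x_{k+1}=f(\mathbf x_k)$ from any $\mathbf x_0\in\Delta$ satisfy $\|\mathbf x_k-\mathbf x^*\|_1\le c^k\|\mathbf x_0-\mathbf x^*\|_1$.

### 2.2 Column Sums and PageRank

For a column-stochastic matrix $\mathbf P$, a vector $\mathbf v\in\Delta$, and $0\le\alpha<1$, the PageRank map is $\mathbf x\mapsto\alpha\mathbf P\mathbf x+(1-\alpha)\mathbf v$. Its Jacobian $\alpha\mathbf P$ is non-negative and has column sums $\alpha$, so the map is a contraction. Only two facts about the Jacobian were needed: its sign and its column sums.

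## 3. HIGHER-ORDER CONTRACTION

We now state the tensor problem and explain how to obtain the same two facts for it.

### 3.1 Preliminaries and Tensor Notation

Let $\underline{\mathbf T}$ be a non-negative $n\times\cdots\times n$ tensor with $m\ge2$ modes. We do not assume symmetry. (In [9], rectangular data are first embedded in a square tensor.) We write the entries as $\underline T_{i,J}$, where $J=(j_1,\dots,j_{m-1})$ labels a *column*, and we put $x_J=x_{j_1}\cdots x_{j_{m-1}}$ for $\mathbf x\in\mathbb R^n$.

Let $\mathcal F$ be the set of non-zero columns. The transition tensor $\underline{\mathbf P}$ and its product with a vector are
$$
\underline P_{i,J}=\begin{cases}\underline T_{i,J}\big/\sum_\ell \underline T_{\ell,J}&J\in\mathcal F,\\ 0&J\notin\mathcal F,\end{cases}
\qquad
(\underline{\mathbf P}\mathbf x^{m-1})_i=\sum_J\underline P_{i,J}\,x_J .
$$

### 3.2 The Fixed Point Problem for Sparse Tensors

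Fix a teleportation vector $\mathbf v\in\Delta$ and a parameter $0\le\alpha<1$. The stationary equation of the super-spacey random surfer asks for $\mathbf x\in\Delta$ with
$$
\mathbf x=\alpha\underline{\mathbf P}\mathbf x^{m-1}+\alpha\big(1-\|\underline{\mathbf P}\mathbf x^{m-1}\|_1\big)\mathbf x+(1-\alpha)\mathbf v. \tag{1}
$$
The associated iteration is
$$
\mathbf x_{k+1}=\alpha\underline{\mathbf P}\mathbf x_k^{m-1}+\alpha\big(1-\|\underline{\mathbf P}\mathbf x_k^{m-1}\|_1\big)\mathbf x_k+(1-\alpha)\mathbf v. \tag{2}
$$
(Both are displayed for $m=3$ in [9]. The iteration is printed there with $\mathbf v_k$, but the equation and the proof use the fixed vector $\mathbf v$.)

**Theorem 3.1.** *Let $m\ge2$, $\mathbf v\in\Delta$, and $0\le\alpha<1/m$. For every non-negative square $m$-mode tensor, equation (1) has exactly one solution $\mathbf x^*$ in $\Delta$. From every $\mathbf x_0\in\Delta$, the iterates (2) stay in $\Delta$ and satisfy*
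$$\|\mathbf x_k-\mathbf x^*\|_1\le(\alpha m)^k\,\|\mathbf x_0-\mathbf x^*\|_1 .$$

(Appendix A contains the proof.)

Since $1/(2m-1)<1/m$, this includes the theorem of [9] in full. For three modes, the range grows from $\alpha<1/5$ to $\alpha<1/3$, and the error factor drops from $5\alpha$ to $3\alpha$. As in [9], the theorem concerns (1) and (2), and makes no claim about sample paths of the surfer.

### 3.3 Column Sums of the Jacobian

The obstacle to the argument of Section 2.2 is the minus sign in (1). On $\Delta$, however, the factor $1-\|\underline{\mathbf P}\mathbf x^{m-1}\|_1$ equals
$$w(\mathbf x)=\sum_{J\notin\mathcal F}x_J,$$
the probability of drawing a zero column. Substituting $w$ leaves the map unchanged on $\Delta$ and makes its Jacobian non-negative there. Every column of that Jacobian has the same sum, $\alpha(m-1+w(\mathbf x))$.

This formula also explains the two constants. The proof in [9] bounds the changes in $\underline{\mathbf P}\mathbf x^{m-1}$, in $w(\mathbf x)$, and in $\mathbf x$ separately, at a cost of $(m-1)+(m-1)+1$. But the non-zero and zero columns divide one total weight between them, so together they cost only $m-1$. If there are no zero columns, then $w=0$, and our proof gives the range $\alpha<1/(m-1)$ known for multilinear PageRank [6, Theorem 4.3].

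## 4. THE THRESHOLD

No larger constant can replace $1/m$ in Theorem 3.1, even for the symmetric tensors used in co-clustering.

**Theorem 4.1.** *Let $m\ge2$.*

*(a) If $\alpha=1/m$, then for every non-negative square $m$-mode tensor and every $\mathbf v\in\Delta$, equation (1) has exactly one solution in $\Delta$, and (2) converges to it from every $\mathbf x_0\in\Delta$.*

*(b) Let $n=2$ and $\mathbf v=(0,1)^T$. Let $\underline{\mathbf T}$ be the symmetric $m$-mode tensor whose entry is $1$ when exactly two indices equal $1$, and is $0$ otherwise. If $1/m<\alpha<1$, then (1) has at least two solutions in $\Delta$.*

(Appendix B contains the proof.)

As an example of (b), take $m=3$ and $\alpha=0.8$. Both $(0,1)^T$ and $(1/2,1/2)^T$ solve (1). The experiments in [9] use this value of $\alpha$ with a uniform $\mathbf v$, so the example does not contradict the convergence observed there.

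## 5. RELATED WORK

The closest work is that of Wu, Benson, and Gleich [9], to whom the model and the original theorem are due. We keep their plan of proving a contraction in the 1-norm. That plan follows the Kronecker product analysis of multilinear PageRank by Gleich, Lim, and Yu [6].

Column sums of Jacobians have been used for stochastic tensors, which have no zero columns. Meini and Poloni [8, Lemma 2] observe that the total mass of the multilinear PageRank map depends only on the total mass of its argument. Bucci and Poloni [3, proof of Lemma 5] note that its Jacobian is non-negative and compute the column sums, in order to study the rank of the Newton matrix. Our formula in Section 3.3 reduces to theirs when $w=0$. What we add is the non-negative form of the super-spacey map, which lets this known calculation prove the whole theorem.

Fasino and Tudisco [5, Theorem 6.1] determine the best Lipschitz constant for a three-mode stochastic tensor and then apply Banach's theorem. Their conditions, like those of Li et al. [7], use the entries of the tensor and can certify uniqueness for particular tensors at larger $\alpha$. Uniqueness at the critical value of $\alpha$ for stochastic tensors appears in [8] and [3, Theorem 3].

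The non-negative form also links (1) to this literature. Define an $(m+1)$-mode stochastic tensor by $\underline Q_{i,J,\ell}=\underline P_{i,J}$ for $J\in\mathcal F$ and $\underline Q_{i,J,\ell}=\delta_{i\ell}$ otherwise. On $\Delta$, equation (1) is the multilinear PageRank equation for $\underline{\mathbf Q}$, so uniqueness for $\alpha<1/m$ can also be deduced from [6, Theorem 4.3]. That route needs the extra mode and still rests on the Kronecker product lemmas. Appendix A needs neither.

## 6. CONCLUSION

The super-spacey iteration can be written without subtraction. In that form its Jacobian is non-negative with column sums at most $\alpha m$ on probability vectors, and existence, uniqueness, and linear convergence for $\alpha<1/m$ follow together. The constant $1/m$ is optimal over all tensors and teleportation vectors. It remains to explain the convergence reported in [9] at much larger $\alpha$, which will require further properties of the data or of the teleportation vector.

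## APPENDIX

## A. PROOF OF THEOREM 3.1

For $\mathbf x\in\mathbb R^n$, define
$$
w(\mathbf x)=\sum_{J\notin\mathcal F}x_J,\qquad f(\mathbf x)=\alpha\underline{\mathbf P}\mathbf x^{m-1}+\alpha\,w(\mathbf x)\,\mathbf x+(1-\alpha)\mathbf v .
$$
The columns of $\underline{\mathbf P}$ sum to $1$ on $\mathcal F$ and to $0$ elsewhere, so
$$\mathbf e^T\underline{\mathbf P}\mathbf x^{m-1}=\sum_{J\in\mathcal F}x_J=(\mathbf e^T\mathbf x)^{m-1}-w(\mathbf x).$$
On $\Delta$ this gives $w(\mathbf x)=1-\|\underline{\mathbf P}\mathbf x^{m-1}\|_1\le1$, so $f(\mathbf x)$ is the right side of (1). On all of $\mathbb R^n$ it gives
$$
\mathbf e^Tf(\mathbf x)=\alpha(\mathbf e^T\mathbf x)^{m-1}+\alpha\,w(\mathbf x)\,(\mathbf e^T\mathbf x-1)+1-\alpha. \tag{3}
$$

Let $\mathbf x\in\Delta$. The entries of $f$ are polynomials with non-negative coefficients, so $f(\mathbf x)$ and the Jacobian $f'(\mathbf x)$ are non-negative. By (3), $f(\mathbf x)\in\Delta$. The sum of column $j$ of $f'(\mathbf x)$ is the derivative of (3) with respect to $x_j$. At $\mathbf e^T\mathbf x=1$ this derivative is $\alpha(m-1)+\alpha w(\mathbf x)$, and therefore
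$$
\|f'(\mathbf x)\|_1=\alpha\big(m-1+w(\mathbf x)\big)\le\alpha m. \tag{4}
$$
Since $\Delta$ is convex, integrating along the segment between $\mathbf x,\mathbf y\in\Delta$ yields
$$
\|f(\mathbf x)-f(\mathbf y)\|_1\le\int_0^1\big\|f'\big(\mathbf y+t(\mathbf x-\mathbf y)\big)\big\|_1\,dt\;\|\mathbf x-\mathbf y\|_1\le\alpha m\,\|\mathbf x-\mathbf y\|_1. \tag{5}
$$
As $\alpha m<1$, Banach's theorem gives the unique solution and the error bound. ∎

## B. PROOF OF THEOREM 4.1

We keep $f$ and $w$ from Appendix A. The inclusion $f(\Delta)\subseteq\Delta$ and the relations (3)–(5) hold for all $0\le\alpha<1$.

**Part (a).** We use Edelstein's theorem [4]: if a self-map of a non-empty compact metric space strictly decreases the distance between every two distinct points, then it has exactly one fixed point and every orbit converges to it.

Let $\mathbf x\ne\mathbf y$ lie in $\Delta$. If $w(\mathbf x)=w(\mathbf y)=1$, then $\underline{\mathbf P}\mathbf x^{m-1}=\underline{\mathbf P}\mathbf y^{m-1}=0$, and so $f(\mathbf x)-f(\mathbf y)=\alpha(\mathbf x-\mathbf y)$ with $\alpha<1$. Otherwise, by continuity, $w<1$ on a piece of the segment of positive length. By (4), the integral in (5) is then strictly less than $\alpha m=1$. In both cases $\|f(\mathbf x)-f(\mathbf y)\|_1<\|\mathbf x-\mathbf y\|_1$, and Edelstein's theorem applies.

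**Part (b).** Write $\mathbf x(t)=(t,1-t)^T$ for $0\le t\le1$. The entry $\underline P_{1,J}$ is $1$ for the $m-1$ columns $J$ with exactly one index equal to $1$, and it is $0$ for all other columns. The first coordinate of $f(\mathbf x(t))$ is therefore $t\,h(t)$, where
$$h(t)=\alpha\big[(m-1)(1-t)^{m-2}+w(\mathbf x(t))\big].$$
Since $f$ maps $\Delta$ to itself, $\mathbf x(t)$ solves (1) exactly when $t\,h(t)=t$. In particular, $\mathbf x(0)$ is a solution.

The column $(2,\dots,2)$ is zero, so $w(\mathbf x(0))=1$ and $h(0)=\alpha m>1$. The second coordinate of $f(\mathbf x(1))$ is at least $1-\alpha$, so its first coordinate satisfies $h(1)\le\alpha<1$. By the intermediate value theorem, $h(t)=1$ for some $t\in(0,1)$, and this $\mathbf x(t)$ is a second solution. ∎
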